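\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\M{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cB{\mathcal{B}}
\def\Reg{\mathrm{Reg}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Causal vs.\ Clairvoyant Rate Allocation in Fading Channels: A Bounded-Gap Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rate allocation over a fading multiuser channel in a session of known length $T$, and compare causal policies with a scheduler that sees all channel states in advance. Suppose that the instantaneous rate regions are polytopes with normals in a fixed finite set, as for the Gaussian multiple access channel with fixed powers. We give a policy that uses neither queue lengths nor channel statistics. For any locally Lipschitz fairness rule and any stationary ergodic fading with finite mean rates, the total data it delivers to each user differs from the clairvoyant amount by a quantity that is bounded in probability, uniformly in $T$. Conversely, on every down-closed model that has an outage state and lacks such normals, ergodic fading can force regret arbitrarily close to linear, along a sequence of horizons, for a fixed utility of max-min type. For the Gaussian multiple access channel with bounded i.i.d.\ fading and a separable concave utility, the expected gap is $O(\min\{\sqrt T,1/\gamma\})$, with a constant polynomial in the number of users. Here $\gamma$ is the least positive mutual information between two inputs given the output and the state. This order is minimax optimal for two users. We also show that, with fixed normals, a batch of files can be uploaded within a stochastically bounded number of slots of the clairvoyant time.
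\end{abstract}

\section{Introduction}
A scheduler on a fading channel must divide the capacity of each slot among the users before it learns what later slots will offer. Over an infinite horizon this causes no loss. For the multiple access channel (MAC), the achievable long-run rates form the throughput capacity region of Tse and Hanly \cite{TH}. Over a finite session, there is a cost both to not knowing the future and to not knowing the fading statistics.

ParandehGheibi, M\'edard, Ozdaglar and Eryilmaz \cite{PMOE} compared two approaches to this problem on the Gaussian MAC with fixed powers. A greedy policy that uses only the current state settles quickly, but in general at a suboptimal point \cite{PEOM}. The queue-based policy of \cite{ES} approaches the optimum, but slowly and with global queue-length information. Their simulations of limited sessions and file uploads leave open how well the best policy can do. For general regions and i.i.d.\ states, Neely \cite{N1} showed that a Frank--Wolfe scheduler loses $O(\log T/T)$ per slot for smooth utilities, and proved a matching converse using a curved rate region \cite{N2}. For nonsmooth utilities, queue-based methods guarantee $O(1/\sqrt T)$.

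A second body of work, in online resource allocation, obtains bounded total regret against the hindsight optimum when there are finitely many request types \cite{AG,VB}. Balseiro and Xia \cite{BX} do so for fairness objectives with a known distribution of finite support. Li and Zhang \cite{LZ} allow finitely many types driven by an unknown finite Markov chain. With a continuum of types the regret can be logarithmic \cite{Bray} or even polynomial \cite{Z}. Fading gains typically range over a continuum and may have long memory, so these results suggest that the loss should grow with $T$.

We show that the matter is decided by the directions of the faces of the rate regions, regardless of the number of states or the memory of the fading. Our results are the following.
\begin{itemize}
\item If the regions have fixed normals, a policy with no tuning parameter reproduces any locally Lipschitz clairvoyant allocation up to a stochastically bounded number of nats. It needs the horizon, and it needs the fading to be stationary and ergodic with finite mean (Theorem \ref{t:main}). No mixing rate or nondegeneracy is assumed.
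\item For down-closed models with an outage state, fixed normals are necessary. Without them, no sublinear regret bound holds for all ergodic fading, even if the law is known (Theorem \ref{t:conv}).
\item On the Gaussian MAC with bounded i.i.d.\ fading, the gap is controlled by a conditional mutual information, uniformly over separable concave utilities (Theorem \ref{t:mac}). The bound has the optimal order for two users (Theorem \ref{t:low}).
\item For down-closed models with fixed normals and positive ergodic rates, the time to finish a batch of uploads exceeds the clairvoyant time by a stochastically bounded amount (Theorem \ref{t:file}).
\end{itemize}

Re-solving a forecast problem and playing its heaviest action is the idea behind the Bayes selector of Vera and Banerjee \cite{VB}, and our accounting of errors is related to their compensated coupling. We apply the idea to the cones of a common normal fan instead of to request types, and we control the allocation itself as well as its value.

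Section II sets up the model. Section III gives the policy and its analysis, and Section IV proves the converse. Section V treats the two scenarios of \cite{PMOE}, and Section VI concludes.

\section{System Model}
There are $M$ users, indexed by $\M=\{1,\dots,M\}$. A \emph{channel model} assigns to each state $h$, measurably, a nonempty compact convex region $C(h)\subset\R^M_+$. As in \cite{PMOE}, any rate vector in the current region can be used in a slot. A set is \emph{down-closed} if it contains $x'$ whenever it contains $x$ and $0\le x'\le x$. Minkowski sums of down-closed sets are down-closed. The main example is the Gaussian MAC with powers $P_i$ and noise variance $N_0$:
\begin{equation}\label{e:mac}
C(h)=\{R\ge0: R(S)\le f_h(S)\ \text{for all } S\subseteq\M\},\qquad
f_h(S)=\frac12\log\Big(1+\sum_{i\in S}\frac{h_iP_i}{N_0}\Big),
\end{equation}
where $R(S)=\sum_{i\in S}R_i$.

We write $|x|$ for the Euclidean norm, $|K|=\max_{x\in K}|x|$, and $\sigma_K(a)=\max_{x\in K}a\cdot x$. The Hausdorff distance is $d(K,K')=\max_{|a|=1}|\sigma_K(a)-\sigma_{K'}(a)|$.

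Let $H(t)$ be the state in slot $t$, and put
\[
K_t=C(H(t)),\qquad K_{s:t}=K_s+\dots+K_t,\qquad \hat K_t=K_{1:t}/t .
\]
By \emph{ergodic fading} we mean that $(H(t))_{t\in\mathbb Z}$ is stationary and ergodic with $\E|K_1|<\infty$. The throughput region $\bar K$ is the convex set with support function $\E\sigma_{K_1}$.

A \emph{causal policy} chooses $R(t)\in K_t$ from $H(1),\dots,H(t)$, the horizon $T$ and independent randomness. Its cumulative service is $X_t=R(1)+\dots+R(t)$. A clairvoyant scheduler can reach exactly the points of $K_{1:T}=T\hat K_T$.

\begin{definition}
[Gap and Regret] A \emph{rule} is a measurable map $\Phi$ that selects a point $\Phi(K)\in K$, for example a maximizer of a utility $u$. The gap and the regret of a policy are
\[
G_T=\|X_T-T\Phi(\hat K_T)\|_\infty,\qquad
\Reg_T=T\Big(\max_{R\in\hat K_T}u(R)-u(X_T/T)\Big).
\]
\end{definition}

Both are totals over the session. If $\Phi$ maximizes a Lipschitz utility, then $\Reg_T$ is at most a constant times $G_T$.

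\begin{definition}
[Fixed Normals] A model has \emph{fixed normals} if there is one finite matrix $A$ such that every $C(h)$ has the form $\{R:AR\le b\}$, with $b$ depending on $h$.
\end{definition}

The model (\ref{e:mac}) has fixed normals. So does any bounded region described by finitely many inequalities in which only the mutual information terms depend on the state, such as a vector MAC with fixed covariances or a Han--Kobayashi region with a fixed power split. The Gaussian broadcast channel does not. Neither does time division, $C(h)=\mathrm{conv}\{0,r_1(h)\mathbf e_1,\dots,r_M(h)\mathbf e_M\}$, when $r_1/r_2$ takes infinitely many values. Here $\mathbf e_i$ is the $i$-th unit vector.

\section{Dynamic Rate Allocation with Fixed Normals}
We begin by showing that every model with fixed normals has finitely many \emph{modes}, which play the role of the decoding orders of the MAC. The underlying geometry is classical \cite{McM}. We use Hoffman's bound \cite{Hof}: the distance from $x$ to a nonempty set $\{x':Ax'\le b\}$ is at most a constant, depending only on $A$, times the largest constraint violation at $x$.

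\begin{lemma}\label{l:modes}
Let the model have fixed normals. There are a class $\cP$ of polytopes that contains every $C(h)$ and is closed under sums, nonnegative scaling and expectation, unit vectors $a_1,\dots,a_m$ that include all $\pm\mathbf e_i$, a finite set of modes $\pi$, and a constant $\kappa\ge1$ with the following properties. For $K\in\cP$, put $b_j(K)=\sigma_K(a_j)$.
\begin{itemize}
\item[(a)] $K=\{x:a_j\cdot x\le b_j(K)\ \forall j\}=\mathrm{conv}\{v_\pi(K)\}_\pi$, where each $v_\pi(K)$ is a fixed linear function of $b(K)$.
\item[(b)] $\mathrm{dist}(x,K)\le\kappa\max_j(a_j\cdot x-b_j(K))^+$ for all $x$.
\item[(c)] The \emph{slack} $s_{\pi j}(K)=b_j(K)-a_j\cdot v_\pi(K)$ is nonnegative, additive, positively homogeneous and $\kappa$-Lipschitz in $K$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Every edge of every $C(h)$ is parallel to the kernel of some set of rows of $A$ of rank $M-1$. Hence there are finitely many edge directions. The hyperplanes orthogonal to them, together with the coordinate hyperplanes, cut $\R^M$ into finitely many closed pointed cones $Q_\pi$. Let $\cP$ consist of the nonempty compact convex sets whose support function is linear on each $Q_\pi$. This class has the stated closure properties.

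A vector in the interior of $Q_\pi$ is orthogonal to no edge of $C(h)$, so it has a unique maximizer over $C(h)$. That maximizer is locally constant, hence constant on the interior of $Q_\pi$. Thus $C(h)\in\cP$.

Let the $a_j$ be the unit generators of the extreme rays of the cones, and let $v_\pi(K)\in K$ be the gradient of $\sigma_K$ inside $Q_\pi$. Every vector of $Q_\pi$ is a nonnegative combination of its generators, and these span $\R^M$. This gives (a), and (c) follows. Part (b) is Hoffman's bound.
\end{IEEEproof}

\begin{definition}\label{d:pol}
[Tracking Policy] After slot $t\ge1$, form a forecast $T_t$ of the horizon and a forecast $y_t$ of the target. If $t<T_t<\infty$, proceed as follows.
\begin{enumerate}
\item Let $p_t$ be the Euclidean projection of $y_t-X_t$ onto $(T_t-t)\hat K_t$.
\item Write $p_t$ as a convex combination of at most $M+1$ of the points $(T_t-t)v_\pi(\hat K_t)$, and let $\pi_t$ be a mode of largest weight.
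\item Allocate $R(t+1)=v_{\pi_t}(K_{t+1})$.
\end{enumerate}
Otherwise, and in the first slot, use any fixed mode. For a session of length $T$ with rule $\Phi$, the forecasts are $T_t=T$ and $y_t=T\Phi(\hat K_t)$.
\end{definition}

Step 2 is possible by Carath\'eodory's theorem, and any fixed measurable way of resolving the choices will do. The policy is then a function of the channel history. If all users know the states, as in \cite{PMOE}, it requires no signalling.

The analysis rests on a deterministic lemma. It says that errors accumulate only near the two ends of the session, however long the middle is.

\begin{lemma}\label{l:track}
Fix $\bar K\in\cP$ and $L\ge1$. There are constants $\delta_0\in(0,1]$ and $c$ such that the following holds for all $\delta\in(0,\delta_0]$. Let $K_1,\dots,K_T\in\cP$ satisfy
\begin{equation}\label{e:zero}
s_{\pi j}(\bar K)=0\quad\Longrightarrow\quad s_{\pi j}(K_t)=0\ \text{ for all }t .
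\end{equation}
Let $y\in K_{1:T}$, and let $N$ be an integer with $1\le N\le T/2$. Suppose that for $N\le t\le T-N$, with $n=T-t$,
\begin{equation}\label{e:hyp}
d(\hat K_t,\bar K)\le\delta,\qquad d(K_{t+1:T}/n,\bar K)\le\delta,\qquad |T_t-T|+|y_t-y|\le L\delta n .
\end{equation}
Then the tracking policy satisfies $\|X_T-y\|_\infty\le cN$.
\end{lemma}
\begin{IEEEproof}
Let $g$ be the least positive value of $s_{\pi j}(\bar K)$, or $1$ if there is none. Put $g'=g/(8(M+1))$ and $\rho=|\bar K|+1$. Let $\Gamma(K)=\sum_{\pi,j}s_{\pi j}(K)$, and let $\Gamma_0$ bound $\Gamma(K)$ when $d(K,\bar K)\le1$. Choose $\delta_0$ so that
\[
\kappa\delta_0\le g/2,\qquad L\delta_0\le1/2,\qquad 2(2+L\rho+\kappa)\delta_0\le g' .
\]

Define the remaining slack and the largest overdraft by
\[
z_j(t)=b_j(K_{t+1:T})-a_j\cdot(y-X_t),\qquad e(t)=\max_j(-z_j(t))^+ ,
\]
where an empty sum of regions is $\{0\}$. Since $y\in K_{1:T}$, we have $e(0)=0$. Since the $a_j$ include all $\pm\mathbf e_i$, we have $\|X_T-y\|_\infty\le e(T)$. Moreover,
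\begin{equation}\label{e:dyn}
z_j(t+1)=z_j(t)-s_{\pi_tj}(K_{t+1}),\qquad\text{so}\qquad e(t)\le e(t+1)\le e(t)+\Gamma(K_{t+1}).
\end{equation}
In particular, $e(N)\le N\Gamma(\hat K_N)\le\Gamma_0N$.

Now let $N\le t<T-N$. Put $D=(T_t-t)\hat K_t$, and note that $T_t-t\ge n/2$. By (\ref{e:hyp}),
\[
\Delta:=d(D,K_{t+1:T})+|y_t-y|\le(2+L\rho)\delta n .
\]
By Lemma \ref{l:modes}(b), $y-X_t$ is within $\kappa e(t)$ of $K_{t+1:T}$. Hence $|p_t-(y_t-X_t)|\le\kappa e(t)+\Delta$. All slacks are nonnegative and $\pi_t$ has weight at least $1/(M+1)$. So for every $j$,
\begin{equation}\label{e:key}
\frac{n}{2(M+1)}\,s_{\pi_tj}(\hat K_t)\le b_j(D)-a_j\cdot p_t\le z_j(t)+\kappa e(t)+2\Delta .
\end{equation}

If $s_{\pi_tj}(\bar K)=0$, then $z_j(t+1)=z_j(t)$ by (\ref{e:zero}). Otherwise $s_{\pi_tj}(\hat K_t)\ge g/2$, so the left side of (\ref{e:key}) is at least $2g'n$. Also, by (\ref{e:hyp}) at $t$ and $t+1$,
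\[
s_{\pi_tj}(K_{t+1})=s_{\pi_tj}(K_{t+1:T})-s_{\pi_tj}(K_{t+2:T})\le\Gamma_0+2\kappa\delta n .
\]
In this second case we therefore obtain
\begin{equation}\label{e:safe}
z_j(t+1)\ge g'n-\kappa e(t)-\Gamma_0 .
\end{equation}

Let $n_0=N\lceil1+(\kappa+1)\Gamma_0/g'\rceil$. The right side of (\ref{e:safe}) is nonnegative if $n>n_0$ and $e(t)\le\Gamma_0N$. By induction, $e(t)=e(N)$ for $N\le t\le t_1:=\max\{N,T-n_0\}$. Since $N\le t_1\le T-N$, (\ref{e:hyp}) and (\ref{e:dyn}) give
\[
e(T)\le e(N)+\Gamma(K_{t_1+1:T})\le\Gamma_0(N+n_0).
\]
\end{IEEEproof}

Call a rule \emph{regular at $\bar K$} if it is Lipschitz on a neighborhood of $\bar K$ in $\cP$. Only subsets of $\R^M_+$ need be considered.

\begin{theorem}\label{t:main}
Let the model have fixed normals, and let $\Phi$ be a rule. For every ergodic fading process such that $\Phi$ is regular at $\bar K$, the tracking policy satisfies
\[
\lim_{x\to\infty}\ \sup_{T\ge1}\ \P(G_T>x)=0 .
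\]
If in addition the fading is i.i.d.\ with $\E|K_1|^2<\infty$, or is an irreducible finite Markov chain, then $\sup_T\E G_T<\infty$.
\end{theorem}
\begin{IEEEproof}
Let $L_\Phi$ be the local Lipschitz constant and $L=\max\{1,2L_\Phi\}$. Choose $\delta\le\delta_0$ so that this constant is valid within distance $\delta$ of $\bar K$. Define
\begin{equation}\label{e:N}
\begin{aligned}
N_t^+&=\min\{N\ge1: d(K_{t+1:t+n}/n,\bar K)\le\delta\ \text{ for all }n\ge N\},\\
N_t^-&=\min\{N\ge1: d(K_{t-n+1:t}/n,\bar K)\le\delta\ \text{ for all }n\ge N\}.
\end{aligned}
\end{equation}
These are almost surely finite, by Birkhoff's theorem for $b(K_t)$ and Lemma \ref{l:modes}(b). Their laws do not depend on $t$. Condition (\ref{e:zero}) holds almost surely, because $s_{\pi j}(K_t)$ is nonnegative with mean $s_{\pi j}(\bar K)$.

Put $N=\max\{N_0^+,N_T^-\}$ and $y=T\Phi(\hat K_T)$. If $T\ge2N$, then for $N\le t\le T-N$ the first two conditions in (\ref{e:hyp}) hold, and
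\[
|y_t-y|\le L_\Phi T\,d(\hat K_t,\hat K_T)=L_\Phi\, n\,d(\hat K_t,K_{t+1:T}/n)\le L\delta n .
\]
Lemma \ref{l:track} gives $G_T\le cN$. If $T<2N$, then $G_T\le\mathrm{diam}\,K_{1:T}\le\mathrm{diam}\,K_{1:2N}\le4\rho N$. In both cases,
\[
G_T\le(c+4\rho)(N_0^++N_T^-),
\]
which proves the first claim.

For the second claim it suffices that $\E N_0^\pm<\infty$. For partial sums $Z_k$ of centered i.i.d.\ variables with finite variance, $\sum_n\P(\sup_{k\ge n}|Z_k|/k>\epsilon)<\infty$ for every $\epsilon>0$ \cite{BK}. For an irreducible finite chain and its time reversal, the corresponding probabilities decay exponentially. Apply these facts to each $b_j(K_t)$.
\end{IEEEproof}

The usual fairness criteria have regular maximizing rules.
\begin{itemize}
\item Let $u$ be a minimum of finitely many affine functions, as in weighted max-min fairness. The optimal value is Lipschitz in $K$, so by Hoffman's bound the set of maximizers is too. Select its Steiner point, which belongs to the set and is Lipschitz in the Hausdorff distance \cite{Sch}.
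\item Let $u$ be concave and upper semicontinuous, with a continuous negative definite Hessian near its maximizer $R^*$ over $\bar K$. This covers weighted $\alpha$-fair utilities with $\alpha>0$ when $\bar K$ contains a strictly positive vector. For $K$ near $\bar K$, the maximizer $x$ is near $R^*$ and equals the projection of $x+\epsilon\nabla u(x)$ onto $K$. For small $\epsilon$, the map $x\mapsto x+\epsilon\nabla u(x)$ is a contraction near $R^*$. Projection onto a nonempty polyhedron with a fixed matrix is nonexpansive in the point and uniformly Lipschitz in the right-hand side \cite{Yen}. So the fixed point $x$ is Lipschitz in $K$.
\end{itemize}

Theorem \ref{t:main} also removes the logarithm from the rate of \cite{N1} for these models and rules.

\begin{corollary}
Let the model have fixed normals and the fading be i.i.d.\ with $\E|K_1|^2<\infty$. Let $u$ be concave with a bounded Lipschitz gradient, and suppose it has a maximizing rule that is regular at $\bar K$. Then the tracking policy satisfies $\max_{\bar K}u-\E u(X_T/T)=O(1/T)$.
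\end{corollary}
\begin{IEEEproof}
Write a maximizer over $\bar K$ as $R^*=\sum_\pi\lambda_\pi v_\pi(\bar K)$. The point $\sum_\pi\lambda_\pi v_\pi(\hat K_T)\in\hat K_T$ has mean $R^*$ and variance $O(1/T)$. By smoothness, $\E\max_{\hat K_T}u\ge u(R^*)-O(1/T)$. Theorem \ref{t:main} gives $\E\,\Reg_T=O(1)$.
\end{IEEEproof}

\section{Rate Regions without Fixed Normals}
For the converse we use utilities of the form
\begin{equation}\label{e:mm}
u(R)=\min_{i\in I}\frac{R_i-q_i}{w_i},\qquad \emptyset\ne I\subseteq\M,\quad w_i>0 .
\end{equation}
This is weighted max-min fairness above reference rates $q_i$. We use a theorem of Klee \cite{Klee}: a convex body of dimension at least two is a polytope if all its planar sections through a given interior point are polygons.

The next lemma concerns a session whose last fraction $\eta$ may bring extra capacity $sK$. It says that no use of the earlier part is optimal both with and without the extra capacity, however small $s$ is.

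\begin{lemma}\label{l:geo}
Let $K\subset\R^M_+$ be compact, convex, down-closed and not a polytope. There are a utility (\ref{e:mm}) and $\eta\in(0,1)$ such that the nonnegative losses
\[
\psi_s(x)=\max_{R\in(1+s)K}u(R)-\max_{k\in(\eta+s)K}u(x+k)
\]
satisfy $\psi_0(x)+\psi_s(x)>0$ for all $x\in(1-\eta)K$ and all $s\in(0,\eta]$.
\end{lemma}
\begin{IEEEproof}
\emph{Choice of the utility.} Delete the coordinates that vanish on $K$. Then $K^\ast=\{x:(|x_i|)_i\in K\}$ is a convex body with $0$ in its interior, and it is not a polytope. By Klee's theorem, some planar section through $0$ has infinitely many extreme points. After reflecting coordinates, infinitely many of them are nonnegative. Choose among these a sequence $q^1,q^2,\dots$ with strictly monotone polar angles. It converges to a point $q\in K$ on the boundary of $K^\ast$. Define $u$ by (\ref{e:mm}) with $w=q+q^1$ and $I=\{i:w_i>0\}$.

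Let $V(s)$ be the maximum of $u$ over $(1+s)K$, and let $y(s)=q+V(s)w$. By down-closedness, $V(s)=\max\{\tau\ge0:q+\tau w\in(1+s)K\}$. The function $V$ is continuous and is positive for $s>0$. Also $V(0)=0$, since $q+\tau w\ge(1+\tau)q$.

For $s>0$, the point $y(s)/(1+s)$ lies on the boundary of $K^\ast$. Take a vector $\ell$ with $\ell\cdot x\le1$ on $K^\ast$ and $\ell\cdot y(s)=1+s$. By symmetry we may assume $\ell\ge0$. Then
\begin{equation}\label{e:strict}
\ell\cdot q<1 .
\end{equation}
Otherwise the segment from $q$ to $y(s)/(1+s)$ would lie in the boundary of the section, and its relative interior would contain the extreme point $q^k$ for large $k$.

\emph{Choice of $\eta$.} Let $F$ be the face of $K$ with $q$ in its relative interior. Let $J$ be the set of $i$ such that $q+\tau\mathbf e_i\in K$ for some $\tau>0$. There is $r>0$ such that $q+g\in K$ whenever $|g|\le r$ and either
\[
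\text{(i) } g\in\mathrm{span}(F-q),\qquad\text{or}\qquad\text{(ii) } g\ge0\text{ and $g$ is supported on }J .
\]

Suppose that $\psi_0(x)=\psi_s(x)=0$ with $0<s\le\eta$. Then
\[
x+k\ge q,\qquad x+k'\ge y(s)\qquad\text{for some }k\in\eta K,\ k'\in(\eta+s)K .
\]
Since $y(s)\ge q$, both inequalities survive if we replace $x$ by the coordinatewise minimum $x\wedge y(s)$. We then have $(q-k)^+\le x\le y(s)$. Put $x'=(q-k)^+/(1-\eta)$ and $\tilde x=x/(1-\eta)$. Both lie in $K$. If $\eta$ is small enough, independently of $x$ and $s$, both are within $r/8$ of $q$. Fix such an $\eta$.

The identity $q=(1-\eta)x'+q\wedge k$, with $q\wedge k\in\eta K$, shows that $x'\in F$. By (i), $2q-x'\in K$. Let $g=\tilde x-x'\ge0$. The midpoint of $2q-x'$ and $\tilde x$ is $q+g/2\in K$, so $g$ is supported on $J$. By (i) and (ii),
\[
2\tilde x-q=\tfrac12\big(q+4(x'-q)\big)+\tfrac12(q+4g)\in K .
\]
On the other hand, $1+s\le\ell\cdot(x+k')\le(1-\eta)\,\ell\cdot\tilde x+\eta+s$, so $\ell\cdot\tilde x\ge1$. Together with $\ell\cdot(2\tilde x-q)\le1$, this gives $\ell\cdot q\ge1$, contradicting (\ref{e:strict}).
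\end{IEEEproof}

We now build a process that produces such surprises on infinitely many time scales. The construction is in the spirit of the classical examples of slow convergence of ergodic averages \cite{Kre}.

\begin{theorem}\label{t:conv}
Suppose that all regions are down-closed, that some outage state has region $\{0\}$, and that the model does not have fixed normals. Then there are a utility (\ref{e:mm}) and $p>0$ with the following property. For every sequence $\phi_T=o(T)$ there is an ergodic fading process such that, for infinitely many $T$, every causal policy has
\[
\P(\Reg_T\ge\phi_T)\ge p .
\]
This holds even for policies that know the law of the process.
\end{theorem}
\begin{IEEEproof}
\emph{A throughput region that is not a polytope.} Take countably many states whose regions $C_1,C_2,\dots$ are dense in the model. Give them positive probabilities $\mu_k$ with $\sum_k\mu_k|C_k|^2<\infty$, and put $K=\frac12\sum_k\mu_kC_k$.

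Suppose $K$ were a polytope. Then $\sigma_K$ would be linear on each of finitely many pointed polyhedral cones covering $\R^M$. A sum of convex functions is affine on a convex set only if each term is. So every $\sigma_{C_k}$, and by density every $\sigma_{C(h)}$, would be linear on these cones. Their generators would be fixed normals for the model, which is excluded.

Take $u$ and $\eta$ from Lemma \ref{l:geo}, and let $\Lambda$ be a Lipschitz constant of $u$. By compactness, for $0<\epsilon\le1$,
\[
c(\epsilon):=\min\big\{\max(\psi_0(x),\psi_s(x)):x\in(1-\eta)K,\ \epsilon\eta/3\le s\le\epsilon\eta\big\}>0 .
\]
Set $\epsilon_1=1/2$, $c_k=c(\epsilon_k)$ and $\zeta_k=c_k/(8\Lambda)$. Choose $0<\epsilon_{k+1}\le\epsilon_k/2$ with $4\epsilon_{k+1}|K|\le\zeta_k$.

\emph{The process.} Let $2\le T_1<T_2<\cdots$ be integers to be chosen. Let $\xi_1,\xi_2,\dots$ be independent stationary Markov chains on $\{-1,0,1\}$. In each slot, $\xi_k$ is resampled uniformly with probability $1/T_k$ and is otherwise unchanged. Given the chains, the states are independent. The state $H(t)$ is drawn from $\mu$ with probability $\frac12(1+\sum_k\epsilon_k\xi_k(t))$, and is the outage state otherwise. This process is a factor of a countable independent product of mixing processes, so it is stationary and ergodic.

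Consider $T=T_k$ and $t_0=\lceil(1-\eta)T\rceil$. Put
\[
s'=\frac{\epsilon_k}{T}\sum_{t=1}^{t_0}\xi_k(t),\qquad s=\frac{\epsilon_k}{T}\sum_{t=t_0+1}^{T}\xi_k(t),
\]
and let $\mathcal G$ be the event that
\[
d\big(K_{1:t_0}/T,\,(1-\eta+s')K\big)\le\zeta_k\quad\text{and}\quad d\big(K_{t_0+1:T}/T,\,(\eta+s)K\big)\le\zeta_k .
\]
We claim that $\P(\mathcal G)\to1$ as $T_k\to\infty$, for fixed $T_1,\dots,T_{k-1}$ and uniformly in the later $T_j$. Given the chains, the $K_t$ are independent, with means $(1+\sum_j\epsilon_j\xi_j(t))K$ and bounded second moments. Chebyshev's inequality on a finite net of directions shows that the distance of each normalized sum from its conditional mean tends to zero in probability. The chains with $j<k$ average to zero. Those with $j>k$ move each conditional mean by at most $2\epsilon_{k+1}|K|\le\zeta_k/2$. This proves the claim.

Choose the $T_k$ in turn, so large that $\P(\mathcal G)\ge1-\eta/864$, $\eta T_k\ge3$ and $c_kT_k/2\ge\phi_{T_k}$.

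\emph{The regret.} Fix a causal policy for the horizon $T=T_k$. Let $x$ be the point of $(1-\eta)K$ nearest to $X_{t_0}/T$. Since $(1-1/T)^T\ge1/4$, the chain $\xi_k$ vanishes on $[1,t_0]$ with probability at least $1/12$. Condition on this event, on the rest of the history up to $t_0$, and on the randomness of the policy. This determines $x$, and there are two cases.
\begin{itemize}
\item If $\psi_0(x)\ge c_k$, consider the event that $\xi_k$ is not resampled in $(t_0,T]$. It has conditional probability at least $1/4$ and gives $s=0$.
\item Otherwise, consider the event that $\xi_k$ is resampled exactly once in $(t_0,T]$, in one of the first $\lceil(T-t_0)/2\rceil$ slots, with outcome $1$. It has conditional probability at least $\eta/36$ and gives $\epsilon_k\eta/3\le s\le\epsilon_k\eta$. By the definition of $c_k$, we then have $\psi_s(x)\ge c_k$.
\end{itemize}
So with probability at least $\eta/432-\eta/864=:p$, the event $\mathcal G$ holds, $s'=0$ and $\psi_s(x)\ge c_k$. In that case the clairvoyant utility is at least $\max_{(1+s)K}u-2\Lambda\zeta_k$. The utility of the policy is at most $\max_{k'\in(\eta+s)K}u(x+k')+2\Lambda\zeta_k$. Hence
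\[
\Reg_T\ge T(c_k-4\Lambda\zeta_k)=c_kT/2\ge\phi_T .
\]
\end{IEEEproof}

The utilities (\ref{e:mm}) are piecewise linear, so the two theorems combine into an equivalence.

\begin{corollary}
A down-closed model with an outage state has fixed normals if and only if, for every piecewise linear concave utility and every ergodic fading process, some causal policy has regret bounded in probability uniformly in $T$.
\end{corollary}

\section{Limited Sessions, File Uploads and Discussion}
We return to the two scenarios of \cite{PMOE}. The first is a session of limited duration on the Gaussian MAC.

For a polymatroid rank function $f$, let $\cB(f)$ be its dominant face, on which $R(\M)=f(\M)$. We now take these faces as the regions, which loses nothing for nondecreasing utilities. The modes are the orderings $\pi$ of the users, with
\[
v_\pi(f)_i=f(U_i\cup\{i\})-f(U_i),
\]
where $U_i$ is the set of users that precede $i$. These are the successive decoding rates. We use the following standard facts \cite{Fuj}. The face $\cB(f)$ is the convex hull of the $v_\pi(f)$, and $\cB(f+g)=\cB(f)+\cB(g)$. If $x$ maximizes $\lambda\cdot x$ over $\cB(f)$, then every set $S=\{i:\lambda_i>\theta\}$ is \emph{tight}, meaning $x(S)=f(S)$. With the normals $\pm\mathbf 1_S/\sqrt{|S|}$, these modes have all the properties in Lemma \ref{l:modes}.

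Write $\|f\|=\max_S|f(S)|$. A \emph{separable concave utility} is $u(R)=\sum_iu_i(R_i)$, where each $u_i:[0,\infty)\to[-\infty,\infty)$ is concave, continuous, and finite on $(0,\infty)$. This includes all weighted $\alpha$-fair utilities. The choice $u_i=-R_i^2/w_i$ selects the weighted max-min fair point of $\cB(f)$ \cite{Fuj}. The next lemma is akin to the sensitivity bounds for integral polymatroids in \cite{HKP}.

\begin{lemma}\label{l:sens}
Every separable concave utility has a maximizing rule $\Phi(f)\in\cB(f)$ with $\|\Phi(f)-\Phi(g)\|_\infty\le2\|f-g\|$.
\end{lemma}
\begin{IEEEproof}
First let each $u_i$ be differentiable and strictly concave on $[0,\infty)$. Put $x=\Phi(f)$ and $y=\Phi(g)$, and suppose $x_i>y_i$. With $\theta=u_i'(x_i)$, the set $V=\{j:u_j'(x_j)>\theta\}$ is tight for $x$, and $U=\{j:u_j'(y_j)>\theta\}$ is tight for $y$. We have $i\in U\setminus V$, and $x_j>y_j$ on $U\setminus V$. By tightness and submodularity,
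\[
x(U\setminus V)\le f(U\cup V)-f(V),\qquad y(U\setminus V)\ge g(U)-g(U\cap V)\ge g(U\cup V)-g(V).
\]
So $x_i-y_i\le2\|f-g\|$. The reverse bound follows by symmetry.

In general, apply this to $u_i^\epsilon(r)=\epsilon^{-1}\int_\epsilon^{2\epsilon}u_i(r+s)\,ds-\epsilon r^2$. By the Arzel\`a--Ascoli theorem, the resulting rules converge along a sequence $\epsilon\to0$. The limit obeys the same bound. It maximizes $u$, because $u_i^\epsilon(r_\epsilon)\to u_i(r)$ whenever $r_\epsilon\to r$.
\end{IEEEproof}

Theorem \ref{t:main} therefore applies to every separable concave utility under every ergodic fading process on the MAC, including ergodic Rayleigh fading. To identify the size of the gap, let $\mathsf X_i$ be independent Gaussian inputs with powers $P_i$, let $\mathsf Y$ be the output, and put
\[
I_{ij}=I(\mathsf X_i;\mathsf X_j\mid\mathsf Y,H)=\E\big[f_H(\M\setminus\{i\})+f_H(\M\setminus\{j\})-f_H(\M)-f_H(\M\setminus\{i,j\})\big].
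\]
Let $\gamma$ be the least positive $I_{ij}$ with $i\ne j$. If none is positive, then at most one user has a positive received power in each slot, and the gap is zero.

\begin{theorem}\label{t:mac}
Consider the Gaussian MAC with i.i.d.\ states and $f_H(\M)\le B$ almost surely. For every separable concave utility, the tracking policy with the rule of Lemma \ref{l:sens} satisfies
\[
\E G_T\le c\,M^7B\,\min\{\sqrt T,\ B/\gamma\}\qquad\text{for all }T,
\]
where $c$ is an absolute constant.
\end{theorem}
\begin{IEEEproof}
Write $f_t=f_{H(t)}$, $\bar f=\E f_1$, $\hat f_t=(f_1+\dots+f_t)/t$ and $L=2M+1$. Identify a vector $x$ with the set function $S\mapsto x(S)$. The slack $s_\pi(f)=f-v_\pi(f)$ is nonnegative, submodular and linear in $f$. Both $s_\pi$ and $\Psi(f)=f-\Phi(f)$ are $L$-Lipschitz in $\|\cdot\|$. Put $\bar s_\pi=s_\pi(\bar f)$.

\emph{Step 1: sets of small mean slack.} We claim that for every $\pi$ and $\theta\ge0$,
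\begin{equation}\label{e:small}
\E\max\{s_\pi(f_1)(S):\bar s_\pi(S)\le\theta\}\le M^2\,\theta\,\mathbf 1\{\theta\ge\gamma\}.
\end{equation}
Let $\mathcal S$ be the family of sets in the maximum. For each pair $(i,j)$, fix a set $S_{ij}\in\mathcal S$ that contains $i$ but not $j$, if there is one. Any $S\in\mathcal S$ other than $\emptyset$ and $\M$, whose slacks vanish, equals $\bigcup_{i\in S}\bigcap_{j\notin S}S_{ij}$. A nonnegative submodular function is subadditive under both unions and intersections. So the maximum is at most $\sum_{i,j}s_\pi(f_1)(S_{ij})$, whose mean is at most $M^2\theta$.

It remains to show that every positive $\bar s_\pi(S)$ is at least $\gamma$. Put $\partial_if(U)=f(U\cup\{i\})-f(U)$. Then
\[
s_\pi(f)(S)=\sum_{i\in S}\big[\partial_if(S\cap U_i)-\partial_if(U_i)\big].
\]
Each bracket telescopes into terms of the form
\[
\partial_if(U)-\partial_if(U\cup\{j\})=\frac12\log\Big(1+\frac{r_ir_j}{(1+r(U))(1+r(U)+r_i+r_j)}\Big),
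\]
where $r_i=H_iP_i/N_0$. Such a term is positive exactly when $r_ir_j>0$, and is smallest for $U=\M\setminus\{i,j\}$. So its mean is either zero or at least $I_{ij}\ge\gamma$. This proves (\ref{e:small}).

\emph{Step 2: only these sets add to the overdraft.} With $n=T-t$, define the true and forecast remaining slacks by
\[
z_t=T\Psi(\hat f_T)-\Big(\sum_{s\le t}f_s-X_t\Big),\qquad \hat z_t=T\Psi(\hat f_t)-\Big(\sum_{s\le t}f_s-X_t\Big)=n\hat f_t-(y_t-X_t).
\]
Let $e_t=-\min_Sz_t(S)\ge0$. Then $z_{t+1}=z_t-s_{\pi_t}(f_{t+1})$, $e_0=0$ and $e_1\le B$. Also $z_T=X_T-T\Phi(\hat f_T)$ and $z_T(\M)=0$. Taking $S=\{i\}$ and $S=\M\setminus\{i\}$ shows that $G_T\le e_T$.

Let $1\le t<T$ and $m=p_t-(y_t-X_t)$. The projection $p_t$ maximizes $-m\cdot x$ over $\cB(n\hat f_t)$, so $S_0=\{i:m_i<0\}$ is tight for $p_t$. Hence $m(S)\ge m(S_0)=\hat z_t(S_0)\ge\min\hat z_t$ for all $S$. Since $\pi_t$ has weight at least $1/L$,
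\begin{equation}\label{e:mackey}
\frac nL\,s_{\pi_t}(\hat f_t)(S)\le n\hat f_t(S)-p_t(S)=\hat z_t(S)-m(S)\le z_t(S)+e_t+2\|\hat z_t-z_t\| .
\end{equation}
Define
\[
\chi_t=\|\hat f_t-\bar f\|+\frac1n\Big(B+\Big\|\sum_{s=t+2}^T(f_s-\bar f)\Big\|\Big),\qquad\theta_t=3L^2\chi_t .
\]
Then $\|\hat z_t-z_t\|\le L\|n\hat f_t-\sum_{s=t+1}^Tf_s\|\le Ln\chi_t$. Using $s_{\pi_t}(f_{t+1})\le B$ and (\ref{e:mackey}), we get
\[
z_{t+1}(S)+e_t\ge\frac nL\bar s_{\pi_t}(S)-n\|\hat f_t-\bar f\|-B-2Ln\chi_t\ge\frac nL\big(\bar s_{\pi_t}(S)-\theta_t\big).
\]
Consequently,
\[
e_{t+1}-e_t\le\max\{s_{\pi_t}(f_{t+1})(S):\bar s_{\pi_t}(S)\le\theta_t\}.
\]
The pair $(\pi_t,\theta_t)$ is independent of $f_{t+1}$. So (\ref{e:small}) gives
\[
\E G_T\le B+M^2\sum_{t=1}^{T-1}\E\big[\theta_t\mathbf 1\{\theta_t\ge\gamma\}\big].
\]

\emph{Step 3: summation.} Let $k=\min\{t,T-t\}$. Hoeffding's inequality and a union bound over the $2^M$ sets give $(\E\theta_t^3)^{1/3}\le\Theta/\sqrt k$, where $\Theta=c'M^{5/2}B$ and $c'\ge1$ is absolute. The $t$-th term of the sum is therefore at most
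\[
\min\{\Theta k^{-1/2},\ \Theta^3\gamma^{-2}k^{-3/2}\}.
\]
Each $k$ occurs at most twice. The first bound alone sums to at most $4\Theta\sqrt T$. Switching to the second at $k=(\Theta/\gamma)^2$ gives at most $10\Theta^2/\gamma$. Since $\gamma\le B$, the theorem follows.
\end{IEEEproof}

Interference thus helps the scheduler. The quantity $I_{ij}$ is the mean rate that moves between users $i$ and $j$ when they exchange the first two places in the decoding order. The larger it is, the faster a late imbalance can be corrected. The next result shows that this dependence cannot be avoided.

\begin{theorem}\label{t:low}
Let $M=2$, $P_1=P_2=N_0=1$ and $u=\min\{R_1,R_2\}$. There is an absolute $c>0$ such that, for all sufficiently small $\gamma>0$ and all sufficiently large $T$, some three-state i.i.d.\ law with $f_H(\M)\le1$ and $I_{12}\ge\gamma$ forces
\[
\E G_T\ge\E\,\Reg_T\ge c\min\{\sqrt T,1/\gamma\}
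\]
for every causal policy and every maximizing rule, even if the law is known.
\end{theorem}
\begin{IEEEproof}
Let the state be $(3,3)$ with probability $q\le1/2$, and $(3,0)$ or $(0,3)$ with probability $(1-q)/2$ each. Put $a=\log2$ and $w=\frac12\log(16/7)$, so that $I_{12}=qw$. Raising rates cannot increase the regret, so assume that the policy stays on the dominant face.

The difference $D_t=X_{t,1}-X_{t,2}$ then moves by $\pm a$ in the one-user states, and by any chosen amount in $[-w,w]$ in state $(3,3)$. Let $W_t$ be the sum of the $\pm a$ steps, and let $J_t$ count the states $(3,3)$. If $|W_T|\le wJ_T$, the clairvoyant scheduler equalizes the users, and $\Reg_T=|D_T|/2$. By Chebyshev's inequality this event has probability at least $7/8$ when $q^2T\ge c_2$, for a large absolute constant $c_2$.

By the Berry--Esseen theorem there are absolute constants $c_1>0$ and $n_1$ such that $\sup_x\P(|W_n-x|\le2c_1\sqrt n)\le1/2$ for $n\ge n_1$. Take $n=\lfloor(c_1/(8wq))^2\rfloor$. Then $n\ge n_1$ if $q$ is small, and $n\le T$ if $c_2$ is large. Markov's inequality gives $\P(w(J_T-J_{T-n})>c_1\sqrt n)\le1/8$. Since $D_{T-n}$ is independent of $W_T-W_{T-n}$, we obtain $\P(|D_T|>c_1\sqrt n)\ge3/8$.

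Hence $\Reg_T\ge c_1\sqrt n/2$ with probability at least $1/4$. Now take $q=\max\{\gamma/w,\sqrt{c_2/T}\}$.
\end{IEEEproof}

Knowledge of the horizon cannot be dropped. On the same channel, use only the states $(3,0)$ and $(3,3)$, with probabilities that make the smallest attainable difference $A_t$ a centered random walk. For any schedule on the dominant faces, $Y_t=D_t-A_t$ is nonnegative and nondecreasing. The event $\{A_T\le-\sqrt T,\ A_{2T}\ge0\}$ has probability bounded away from zero for large $T$. On it,
\[
2\,\Reg_T+2\,\Reg_{2T}=|A_T+Y_T|+Y_{2T}\ge\sqrt T .
\]
So no single schedule serves both horizons.

In the second scenario the horizon is not given, but it can be forecast. User $i$ has a file of size $F_i$, and the regions are down-closed, as in (\ref{e:mac}). A clairvoyant scheduler finishes all files at time $\tau^*(F)=\min\{t:F\in K_{1:t}\}$, and a policy finishes at $\tau(F)=\min\{t:X_t\ge F\}$. Completion times for the two-user MAC without fading are studied in \cite{LE}.

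\begin{definition}
[Upload Policy] While $F\notin K_{1:t}$, use the tracking policy with $y_t=F$ and $T_t=\inf\{\theta\ge0:F\in\theta\hat K_t\}$. From then on, share each slot equally, so that $R_i(t+1)=\sigma_{K_{t+1}}(\mathbf e_i)/M$.
\end{definition}

\begin{theorem}\label{t:file}
Let the model be down-closed with fixed normals. For every ergodic fading process whose throughput region contains a strictly positive vector, the upload policy satisfies
\[
\lim_{x\to\infty}\ \sup_{F\in\R^M_+\setminus\{0\}}\P\big(\tau(F)-\tau^*(F)>x\big)=0 .
\]
\end{theorem}
\begin{IEEEproof}
Take $\beta>0$ with $2\beta\mathbf 1\in\bar K$, and put $L=1+2/\beta$. Choose $\delta\le\min\{\delta_0,\beta\}$ no larger than half of any positive $b_j(\bar K)$, and define $N_t^\pm$ by (\ref{e:N}). Any down-closed convex set within $\delta$ of $\bar K$ contains $\beta\mathbf 1$. So any two such sets satisfy $K'\subseteq\lambda K$, with $\lambda=1+2\delta/\beta$.

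Let $T=\tau^*(F)$, which is almost surely finite, and put
\[
N=\max\{N_0^+,\ N_T^-,\ N_{T-1}^-+1,\ \lceil1/\delta\rceil\}.
\]
For $N\le t\le T-N$ and $n=T-t$,
\[
F\in K_{1:T}\subseteq(t+\lambda n)\hat K_t,\qquad F\notin K_{1:T-1}\supseteq\big(t+(n-1)/\lambda\big)\hat K_t .
\]
Hence $|T_t-T|\le1+(\lambda-1)n\le L\delta n$. If $T\ge2N$, Lemma \ref{l:track} with $y=F$ shows that each user has at most $cN$ nats left at time $T$. If $T<2N$, then $F\in K_{1:2N}$, so each has at most $2\rho N$ left. In the next $k\ge N_T^+$ slots, each user receives at least $k\beta/M$. Therefore
\[
\tau(F)-\tau^*(F)\le c'\big(N_0^++Z_{\tau^*(F)}\big),\qquad Z_t:=N_t^++N_t^-+N_{t-1}^- ,
\]
with $c'$ independent of $F$. It remains to bound the stationary process $Z$ at the random time $\tau^*(F)$.

Fix $j$ with $a_j\cdot F>0$, and put $\omega_t=b_j(K_t)\ge0$. Its mean $\bar\omega$ is positive, because $a_j$ has a positive coordinate. Let
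\[
\tau_j(s)=\min\{t>s:\omega_{s+1}+\dots+\omega_t\ge a_j\cdot F\}.
\]
The time $\tau^*(F)$ equals $\tau_j(0)$ for one of these finitely many $j$. Summing over the values of $\tau_j(0)$ and using stationarity,
\begin{equation}\label{e:mass}
\P\big(N_0^+\le k,\ Z_{\tau_j(0)}>x\big)=\E\Big[\mathbf 1\{Z_0>x\}\cdot\#\{s<0:N_s^+\le k,\ \tau_j(s)=0\}\Big].
\end{equation}
Suppose $s<s'$ are both counted. Then $\omega_{s+1}+\dots+\omega_{-1}<a_j\cdot F\le\omega_{s'+1}+\dots+\omega_0$, so $\omega_{s+1}+\dots+\omega_{s'}<\omega_0$. Since $N_s^+\le k$, either $s'-s<k$ or $(s'-s)\bar\omega/2<\omega_0$.

The count is thus at most $1+k+2\omega_0/\bar\omega$, which is integrable and does not depend on $F$. So (\ref{e:mass}) tends to zero as $x\to\infty$, uniformly in $F$. Letting $k\to\infty$ completes the proof.
\end{IEEEproof}

For equal files, Theorem \ref{t:file} is the max-min case of the upload criterion in \cite{PMOE}. It makes no claim about other functions of the individual completion times.

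\section{Conclusion}
On the fixed-power Gaussian MAC, the choice in \cite{PMOE} between a fast suboptimal policy and a slow optimal one can be avoided when the session length is known. Channel history alone suffices to match the clairvoyant allocation up to a stochastically bounded number of nats, for every separable concave utility and every ergodic fading process. Among down-closed models with an outage state, the corresponding guarantee for piecewise linear concave utilities holds exactly when the rate regions have fixed normals.

Two questions remain. The converse uses fading with long memory, so it does not classify the models that have bounded regret under i.i.d.\ fading alone. Our lower bound is for two users, and we do not know the correct power of $M$ in Theorem \ref{t:mac}.

\end{document}
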